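# Finite-Sample Model Provenance Sets with the Optimal Detectable Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of a language model should return a short list of candidates that contains all of its sources. The Model Provenance Set of Qiu et al. (2026) addresses this task in the limit of infinitely many prompts. We determine what is possible with finitely many. We give a procedure that covers all sources at every sample size. It removes every other candidate once the distance gap exceeds a constant multiple of an explicit noise level, whose main term is an average of the scores against Laplace multipliers. We then prove that this threshold is locally minimax optimal, up to universal constants, around every joint law of bounded scores and for any numbers of candidates and prompts. No Gaussian approximation is involved, and the threshold is not determined by the covariance of the scores.

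## 1 Introduction

Many released language models are fine-tuned from earlier ones, sometimes without acknowledgement. An auditor can look for the sources of a target model by comparing its responses with those of many candidates on common prompts. Missing a source defeats the audit, while each unnecessary candidate adds to the cost of checking the result.

Qiu et al. (2026) cast this as the problem of finding a smallest set that contains all sources with probability $1-\alpha$. For their Model Provenance Set (MPS), they state asymptotic coverage and exact recovery under a gap condition. At a fixed sample size, however, the coverage of MPS can fall to about $\alpha$ (Appendix B).

Work on confidence sets for the best model goes further. Finite-sample coverage is known (Arnold et al., 2024), as are optimal rates in terms of the number of close competitors (Kim and Ramdas, 2025). A count can be a poor measure of difficulty, since models in one family respond alike. Painsky (2026) therefore builds sets whose radius is a Rademacher average. His lower bound concerns threshold rules on independent scores, and he leaves open a lower bound that reflects a given dependence structure.

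In this paper, we prove matching upper and lower bounds for every dependence structure of bounded scores. There are three contributions.

1. We give a procedure with finite-sample coverage and an exponential recovery bound. Neither the procedure's thresholds nor the bound involves the number of candidates (Theorems 3.1 and 3.2).
2. We show that, near any score law, no valid procedure detects gaps that are smaller by more than a universal factor (Theorem 4.2). This is our main result. It supplies, for bounded scores and in a local minimax sense, the lower bound that Painsky asked for.
3. We show that, when the multiplier term dominates, every valid set below the threshold must be large (Theorem 4.3).

## 2 Problem Formulation

We first fix the setting. Earlier work and the origins of our tools are discussed in Appendix A. Throughout, $M\ge2$, $N\ge4$, $\alpha\in(0,0.1]$ and $\ell=\log(1/\alpha)$. The letters $c,C$ denote positive universal constants that may change between statements, and $\|\cdot\|$ is the maximum norm.

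**Scores.** Let $L_{i,t}\in[0,1]$ be the distance between candidate $i\in[M]$ and the target on prompt $t$. The vectors $L_t=(L_{i,t})_i$, $t\le N$, are independent copies of a vector $L$ with an arbitrary law $P$ on $[0,1]^M$. Write $\mu_i$ for the mean distance of candidate $i$, and $\Delta_i=\mu_i-\min_j\mu_j$ for its gap.

**Definition 2.1 (Sources).** As in Appendix C.2 of Qiu et al., the true provenance set is $\mathcal M^*=\{i:\Delta_i=0\}$. Its members are called sources.

**Objective.** A possibly randomized set $\hat{\mathcal M}$, computed from the $N$ score vectors, is *honest* if
$$\Pr{}_P(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-\alpha\quad\text{for every law }P\text{ on }[0,1]^M .$$
We ask when an honest set can equal $\mathcal M^*$.

**Noise level.** For the analysis only, give the label 1 to any source. For a resolution $\delta>0$, define a vector $X$ through its copies
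$$X_{i,t}=\frac{L_{i,t}-L_{1,t}-\Delta_i}{v_i},\qquad v_i=\max\{1,\Delta_i/\delta\}.$$
The vectors $X_t=(X_{i,t})_i$ are centered, lie in $[-2,2]^M$, and have first coordinate zero. The weights $v_i$ discount distant candidates. Put $\sigma^2=\max_i\operatorname{Var}(X_{i,t})$.

**Definition 2.2 (Noise level).** Let $\eta_1,\eta_2,\dots$ be independent Laplace variables, with density $e^{-|x|}/2$, independent of the scores. Set
$$\Lambda_n=\mathbb E\Big\|\frac1n\sum_{t\le n}\eta_tX_t\Big\|,\qquad \Gamma_N(P,\delta)=\Lambda_N+\sigma\sqrt{\frac\ell N}+\frac\ell N .$$

**Remark 2.3.** Bernstein's inequality gives $\Lambda_N\le C(\sigma\sqrt{\log M/N}+\log M/N)$, so $\Gamma_N$ is never of larger order than a union bound. Let $R_N$ be the Rademacher average, with random signs in place of the $\eta_t$. Jensen's inequality and the contraction principle give $R_N\le\Lambda_N\le(1+\log N)R_N$.

## 3 Methodology

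Half of the prompts choose a reference candidate and a testing order. The other half test the candidates in that order, each at the full level $\alpha$. This combines the sample splitting of Kim and Ramdas (2025) with split fixed-sequence testing (Angelopoulos et al., 2021).

### 3.1 A pairwise test statistic

Split the prompts into two groups of size $m=\lfloor N/2\rfloor$. Given a reference $\hat\jmath$, let $\bar D_i$ and $V_i$ be the sample mean and unbiased sample variance of $L_{i,t}-L_{\hat\jmath,t}$ on the second group. Define
$$T_i=\bar D_i-\sqrt{\frac{2V_i\log(2/\alpha)}m}-\frac{14\log(2/\alpha)}{3(m-1)}. \tag{1}$$
For fixed $i$ and $\hat\jmath$, the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4, rescaled to $[-1,1]$) states that
$$\Pr(T_i>\mu_i-\mu_{\hat\jmath})\le\alpha. \tag{2}$$

### 3.2 Ordered exclusion algorithm

> **Algorithm 1 (Ordered exclusion)**
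>
> 1. Compute each candidate's mean distance on the first group. Let $\hat\jmath$ have the smallest mean, and list the others in decreasing order of mean. Break ties by any fixed rule.
> 2. Go down the list, excluding candidates while $T_i>0$. Stop at the first candidate with $T_i\le0$.
> 3. Return the set $\hat{\mathcal M}$ of all candidates not excluded, including $\hat\jmath$.

The running time is $O(NM+M\log M)$.

**Theorem 3.1 (Finite-sample coverage).** Algorithm 1 is honest.

**Theorem 3.2 (Finite-sample efficiency).** For every $P$ and every $\delta$ with $\delta\ge C\,\Gamma_N(P,\delta)$,
$$\Pr\big(\hat{\mathcal M}\text{ contains some }i\text{ with }\Delta_i\ge\delta\big)\le\exp\Big(-\frac{cN\delta^2}{\sigma^2+\delta}\Big)\le\alpha .$$
If, in addition, all non-sources have gap at least $\delta$, then
$$\Pr(\hat{\mathcal M}=\mathcal M^*)\ge1-\alpha\,\mathbf 1\{|\mathcal M^*|>1\}-\exp\Big(-\frac{cN\delta^2}{\sigma^2+\delta}\Big).$$

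**Remark 3.3 (Lineages and empty sets).** Ancestors from different generations may lie at different distances. To allow for this, fix $\tau\ge0$, let $\mathcal M^*=\{i:\Delta_i\le\tau\}$, and exclude while $T_i>\tau$. Both theorems still hold, with $\Delta_i-\tau$ as the gap in $v_i$ and in Theorem 3.2. To allow the verdict "no source", add a dummy candidate with a constant benchmark distance.

Appendices C.1 and C.2 prove both theorems for general $\tau$.

## 4 Optimality

### 4.1 Neighbors of a score law

A procedure designed for one law can do very well at that law alone (Example 4.6). We therefore require it also to work when the prompts are resampled and the gaps change by a constant factor.

**Definition 4.1 (Pools and recalibrations).** The *pool* $P_n$ is the random law obtained by drawing $n$ score vectors independently from $P$ and giving them weights drawn uniformly from the simplex. Put $P_\infty=P$.

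For $K\ge2$, a *$K$-recalibration* of $P_n$ is a law $Q$ on $[0,1]^M$ with two properties. It is the law of $sL+b$ with $L\sim P_n$, for some $s\in[1/K,1]$ and $b\in\mathbb R^M$. Its means satisfy
$$\delta v_i/K\le\mu_i(Q)-\mu_1(Q)\le K\delta v_i\qquad(i\ge2),$$
where the $v_i$ are the weights of $P$.

A recalibration keeps the whole dependence structure of the pool. It preserves gaps larger than $\delta$ up to a factor $K$. It moves the other gaps, including ties, to order $\delta$, so that candidate 1 is the only source.

### 4.2 Main results

**Theorem 4.2 (Minimum detectable gap).** There are universal constants $K,C,c$ such that the following holds for all $M$, $N$, $\alpha$ and $P$, and all $\delta\in(0,1]$ with $\delta\ge\min_{i\ge2}\Delta_i$.

**(a)** Suppose $\delta\ge C\,\Gamma_N(P,\delta)$, and let $N\le n\le\infty$. With probability at least $0.9$ over $P_n$, Algorithm 1 satisfies
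$$\Pr{}_Q(\hat{\mathcal M}=\mathcal M^*)\ge1-\alpha\quad\text{for every $K$-recalibration }Q\text{ of }P_n .$$

**(b)** Suppose $\delta\le c\,\Gamma_N(P,\delta)$. There is an $n$ with $N\le n\le\infty$ such that, for every honest procedure, with probability at least $2/3$ over $P_n$,
$$\Pr{}_Q(\hat{\mathcal M}=\mathcal M^*)\le\tfrac12\quad\text{for some $K$-recalibration }Q\text{ of }P_n .$$

Algorithm 1 knows neither $P$ nor $\delta$, whereas the procedure in (b) may depend on both. The main case of (b) follows from a stronger statement about size.

**Theorem 4.3 (Size below the threshold).** Let $\delta\in(0,1]$ satisfy $\Lambda_1\ge200\delta$. Let $n$ be the largest integer with $\Lambda_n\ge200\delta$, and put $H=n\delta^2/(\sigma^2+\delta)$. Suppose $N\le cn$ and $H\ge C$. Then, for every honest procedure, with probability at least $2/3$ over $P_n$, some $K$-recalibration $Q$ of $P_n$ satisfies
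$$\Pr{}_Q\big(|\hat{\mathcal M}|\le e^{cH}\big)\le\tfrac12 .$$

Both lower bounds use only that each single source is covered with probability $1-\alpha$. They therefore also apply under the weaker coverage requirement of Painsky (2026). The proofs are in Appendices C.3–C.6.

### 4.3 Examples

We treat $\alpha$ as fixed in these examples.

**Example 4.4 (The covariance does not determine the gap).** Let candidate 1 have constant distance $1/4$. Give candidate $i\ge2$ distance $1/4+\delta+\zeta_i/4$, where $\delta\le1/4$ and the $\zeta_i$ are i.i.d. and symmetric.

- If $|\zeta_i|=N^{-1/2}$, then $\Gamma_N=O(N^{-1/2})$ for every $M$.
- If $|\zeta_i|$ is Bernoulli$(1/N)$, then $\Lambda_N\to1/4$ as $M\to\infty$, because some candidate matches the signs of all the $\eta_t$.

These laws have the same means and covariance, but their thresholds differ by a factor of order $\sqrt N$. No function of the covariance, such as a Gaussian width, can replace $\Lambda_N$ in Theorem 4.2.

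**Example 4.5 (The multipliers matter).** Let $L$ be a uniformly chosen coordinate vector among coordinates $2,\dots,M$, and let $\delta\ge1/(M-1)$. As $M\to\infty$, we have $\sigma\to0$, $NR_N\to1$ and $N\Lambda_N\to\mathbb E\max_{t\le N}|\eta_t|\asymp\log N$. So the local threshold has order $\log N/N$. The Rademacher average can replace $\Lambda_N$ in part (b), by Remark 2.3, but not in part (a).

**Example 4.6 (A neighborhood is necessary).** Draw the prompt $x$ uniformly from $[d]$, with $d$ even. Let candidate 1 have distance $1/2$, and include a candidate with distance $1/2+\delta+y_x/4$ for each balanced $y\in\{\pm1\}^d$. Take $\delta$ to be a small constant.

For $N\le d/2$, every sign pattern on the sampled prompts is available, and each draw is unrepeated with probability at least $1/2$. Hence $\Lambda_N\ge1/8$. Yet every law with $\mathcal M^*\ne\{1\}$ is at total variation distance at least $\delta/2$ from $P$. Identity with $P$ can be tested from $O(\sqrt d)$ prompts (Valiant and Valiant, 2017). Returning $\{1\}$ on acceptance and $[M]$ otherwise is honest, and succeeds at $P$ itself.

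## 5 Conclusion

For bounded scores with arbitrary dependence, the locally minimax detectable gap of an honest provenance set is given by $\delta\asymp\Gamma_N(P,\delta)$, and one simple procedure attains it. The results are theoretical, and the universal constants in our proofs are large. The neighbors of a binary score law need not be binary. As in Qiu et al., identifying provenance with small mean distance is a modelling assumption about the score.

## Appendix A. Related Work

**Confidence sets for the best model.** Hansen et al. (2011) cover all minimizers asymptotically, and Arnold et al. (2024) do so in finite samples. Finite-sample coverage alone is therefore not new. The rates of Kim and Ramdas (2025) adapt to the number of close competitors but are worst-case over the dependence. Painsky (2026) is closest to our upper bound. His pairwise empirical Bernstein and Rademacher sets cover one fixed optimum, and the Rademacher radius is not localized by the gaps.

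**Lower bounds from complexity measures.** For Gaussian linear bandits, Katz-Samuels et al. (2020) use a gap-normalized Gaussian width, on which our weights $v_i$ are modelled. Their width lower bound concerns the non-interactive maximum likelihood rule. Maiti et al. (2026) prove a minimax width lower bound for non-adaptive $\varepsilon$-best-arm identification. Beyond Gaussian noise, Gollakota et al. (2023) use random pools to relate testable learning to Rademacher complexity, with a quadratic gap in sample size. Bun et al. (2026) obtain such a gap for identity testing and observe that it is necessary there. Theorem 4.2 shows that, for provenance sets, the loss becomes a constant factor in $\delta$ once neighbors are included.

**Tools.** The pool weights are those of the Bayesian bootstrap (Rubin, 1981), and Poissonizing a bootstrap sample is a classical device (Giné and Zinn, 1990). Lemma C.2 adapts soft covering (Wyner, 1975), in its superposition form (Cuff, 2013), to Talagrand's chaining partitions. Lemma C.1 is the step that makes this argument apply to every bounded law.

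## Appendix B. Connection to the Model Provenance Set

MPS adds a candidate whenever a permutation test rejects equality of the remaining means. Algorithm 1 instead removes a candidate when there is evidence against it. Two examples show why this matters.

First, take two independent Bernoulli scores with means $1/2-\epsilon$ and $1/2$. At $\epsilon=0$, exchangeability shows that MPS with $R$ permutations returns a nonempty set with probability at most $\alpha+1/(R+1)$. By continuity in $\epsilon$, its worst-case coverage at any fixed $N$ is at most this value.

Second, take independent Bernoulli scores with means $0.1$, $0.5$ and $0.9$. The gap condition holds with $\mathcal M^*=\{1\}$. Both successive permutation tests reject with probability tending to one, so MPS returns two candidates. Its exact-recovery statement thus needs a further assumption on the non-sources. Theorem 3.2 needs none, and our proofs use no result of Qiu et al.

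## Appendix C. Proofs

We use symmetrization, the contraction inequalities, and the bound of a Rademacher average by $\sqrt{\pi/2}$ times the Gaussian one (Ledoux and Talagrand, 1991, Chapters 4 and 6).

Write $S_n=n\Lambda_n$ and $S_0=0$. By Jensen's inequality, $S_n$ is nondecreasing. Averaging over leave-one-out sums shows that $\Lambda_n$ is nonincreasing, and $\Lambda_n\to0$ because $M$ is finite.

Let $e_t$ be independent standard exponential variables. A random sign times $e_t$ is Laplace, and $x\mapsto x^2$ is 4-Lipschitz on $[-2,2]$. Symmetrization and contraction therefore give
$$\mathbb E\Big\|\sum_{t\le n}e_tX_t\Big\|\le2S_n,\qquad \mathbb E\max_i\Big|\sum_{t\le n}\big(e_tX_{i,t}^2-\mathbb EX_{i,t}^2\big)\Big|\le16S_n. \tag{3}$$
By Jensen's inequality, both bounds also hold with $e_t$ replaced by 1.

### C.1 Proof of Theorem 3.1

Condition on the first group, which fixes $\hat\jmath$ and the list. If the list contains no source, none is excluded. Otherwise let $i$ be the first source on the list. A source can be excluded only if $T_i>\tau$. Since $\mu_i-\mu_{\hat\jmath}\le\tau$, this has probability at most $\alpha$ by (2). ∎

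### C.2 Proof of Theorem 3.2

Bousquet's (2002) inequality has the following consequence. Let $Z$ be the largest absolute value of finitely many empirical means, over $m$ i.i.d. observations, of centered functions bounded by $B$ with variance at most $\varsigma^2$. Then
$$\Pr\big(Z>2\mathbb EZ+\varsigma\sqrt{2x/m}+2Bx/m\big)\le e^{-x}.$$

Take $x=c_0m\delta^2/(\sigma^2+\delta)$. Apply the inequality to the $X_{i,t}$ on each group, and to the centered $X_{i,t}^2$ on the second. We have $\Lambda_m\le3\Lambda_N\le3\delta/C$. Hence, by (3), for small $c_0$ and large $C$ the following hold with probability at least $1-3e^{-x}$:

- On both groups, the mean of $X_{i,t}$ is at most $\delta/16$ in absolute value, for all $i$.
- On the second group, the mean of $X_{i,t}^2$ is at most $\sigma^2+\delta$, for all $i$.

We work on this event. The assumption $\delta\ge C\Gamma_N$ also gives
$$(\sigma^2+\delta)\ell/N\le2\delta^2/C. \tag{4}$$

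*The reference is nearly best.* Its first-group mean is at most that of candidate 1, so $\Delta_{\hat\jmath}\le v_{\hat\jmath}\delta/16$. If $v_{\hat\jmath}>1$, then $\Delta_{\hat\jmath}\ge v_{\hat\jmath}\delta$, a contradiction. Thus $v_{\hat\jmath}=1$ and $\Delta_{\hat\jmath}\le\delta/16$.

*Distant candidates have $T_i>\tau$.* Suppose $\Delta_i-\tau\ge\delta/2$, so that $\Delta_i-\tau\ge v_i\delta/2$. From
$$L_{i,t}-L_{\hat\jmath,t}=\Delta_i-\Delta_{\hat\jmath}+v_iX_{i,t}-X_{\hat\jmath,t}$$
we get $\bar D_i-\tau\ge v_i\delta/4$ and $V_i\le8v_i^2(\sigma^2+\delta)$. By (4), the two subtracted terms in (1) sum to less than $v_i\delta/4$ when $C$ is large. So $T_i>\tau$.

*The order is good enough.* If $\Delta_i-\tau\ge\delta$, the first-group mean of $i$ exceeds that of candidate 1 by at least $\tau+15\delta/16$. If $\Delta_j-\tau<\delta/2$, the corresponding excess for $j$ is at most $\tau+9\delta/16$. So the previous step applies to $i$ and to every candidate listed before it, and $i$ is excluded.

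By (4), $x$ is at least a large multiple of $\ell$, so $3e^{-x}\le e^{-x/2}\le\alpha$. This proves the first claim. The second follows from Theorem 3.1. For a unique source no coverage term is needed, because $\hat{\mathcal M}$ is never empty. ∎

### C.3 Proof of Theorem 4.2(a)

Define $\Lambda_N^\circ$, $\sigma^\circ$ and $\Gamma_N^\circ$ as before, but for $X$ drawn from the pool and centered at its pool mean. The weights $v_i$ remain those of $P$. We show that $\mathbb E\Gamma^\circ_N\le56\Gamma_N$. This is trivial for $n=\infty$.

For finite $n$, write the pool weights as $e_t/T$ with $T=\sum_{t\le n}e_t$. The sum $T$ is independent of the weights and has mean $n$. Thus (3) gives
$$\mathbb E\|\text{pool mean of }X\|\le2\Lambda_n,\qquad \mathbb E(\sigma^\circ)^2\le\sigma^2+16\Lambda_n. \tag{5}$$

Let $X_1^*,X_2^*,\dots$ be draws of $X$ from the pool. Put $p=2N/n\le2$, and let $\tilde N$ be Poisson with mean $pT$ given $T$. Then $\tilde N$ is independent of the pool and of the draws. Among the first $\tilde N$ draws, the counts of the $n$ pool members are i.i.d. geometric with mean $p$.

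Attach a Laplace multiplier to each of these draws. The total multiplier of one pool member has characteristic function
$$\frac1{1+p\big(1-(1+y^2)^{-1}\big)}=\frac1{1+p}+\frac p{1+p}\cdot\frac1{1+(1+p)y^2}.$$
So it is distributed as $\sqrt{1+p}\,\eta$ with probability $p/(1+p)$, and is zero otherwise. Since $S_k\le(1+k/N)S_N$,
$$\mathbb E\Big\|\sum_{j\le\tilde N}\eta_jX_j^*\Big\|=\sqrt{1+p}\;\mathbb E\,S_{\mathrm{Bin}(n,\,p/(1+p))}\le3\sqrt3\,S_N .$$

The variable $\tilde N$ has mean $2N$ and variance at most $6N$. The Paley–Zygmund inequality gives $\Pr(\tilde N\ge N)\ge1/10$. Expected norms of the partial sums are nondecreasing, so $\mathbb E\|\sum_{j\le N}\eta_jX_j^*\|\le52S_N$. By (5), centering adds at most $2S_N$. Therefore
$$\mathbb E\Gamma_N^\circ\le54\Lambda_N+\big(\sigma+4\sqrt{\Lambda_N}\big)\sqrt{\ell/N}+\ell/N\le56\Gamma_N .$$

With probability at least $0.9$, then, $\Gamma_N^\circ\le560\Gamma_N$. At resolution $\delta/K$, the weights of any $K$-recalibration $Q$ are at least $v_i$, and its scale factor is at most 1. Hence $\Gamma_N(Q,\delta/K)\le\Gamma_N^\circ$. For large $C$, Theorem 3.2 applies to $Q$ at this resolution and proves the claim. ∎

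### C.4 Two lemmas for the lower bound

A Gaussian average can be much larger than the corresponding Rademacher average. The first lemma shows that repeating each observation a geometric number of times makes both comparable to $S_n$.

**Lemma C.1 (Geometric replication).** Let $r_1,\dots,r_n$ be independent, with $\Pr(r_t=k)=\frac13(\frac23)^k$ for $k\ge0$. With independent signs $\varepsilon_{t,j}$ and standard Gaussians $g_{t,j}$, put $\xi_t=\sum_{j\le r_t}\varepsilon_{t,j}$ and $\xi_t'=\sum_{j\le r_t}g_{t,j}$. Take all of these independent of the $X_t$. Then
$$\frac{S_n}{10}\le\mathbb E\Big\|\sum_t\xi_tX_t\Big\|\le2S_n,\qquad \mathbb E\Big\|\sum_t\xi'_tX_t\Big\|\le2S_n,$$
$$\operatorname{Var}\Big(\max_i\sum_t\xi_tX_{i,t}\Big)\le60n(\sigma^2+16\Lambda_n).$$

*Proof.* Realize $r_t$ as $\lfloor e_t/\log(3/2)\rfloor\le2.5e_t$. For a standard Gaussian $g$, the variable $\xi'_t$ has the law of $\sqrt{r_t}\,g$, and $\sqrt{2e_t}\,g$ is Laplace. By contraction, the Gaussian average is at most $\sqrt{1.25}\,S_n$. Both upper bounds follow.

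For $k\ge1$ we have $\Pr(|\xi_t|\ge k)\ge2^{1-k}\Pr(r_t=k)=\frac23\,3^{-k}$. So $\Pr(|\xi_t|>x)\ge e^{-2x}/5$ for all $x\ge0$. Thus $|\xi_t|$ stochastically dominates $|\eta_t|/2$ times an independent Bernoulli$(1/5)$ variable. Contraction and Jensen's inequality give the lower bound.

Let $F_0$ be the maximum in the variance bound, and let $F_0^{(t)}$ be the same maximum without the $t$-th summand. Fix $t$, and let $d_k$ be the change in the maximum when the $k$-th copy $\varepsilon_{t,k}X_t$ is added to the first $k-1$ copies. Put $d_k=0$ for $k\le0$. Then
$$F_0-F_0^{(t)}=\sum_{j\ge0}d_{r_t-j}.$$
The sequence $(d_k)$ is independent of $r_t$, so $\mathbb Ed_{r_t-j}^2=(2/3)^j\,\mathbb Ed_{r_t}^2$. Minkowski's inequality gives $\mathbb E(F_0-F_0^{(t)})^2\le30\,\mathbb Ed_{r_t}^2$.

Given everything except the last sign, $d_{r_t}$ takes two equally likely values, whose sum is nonnegative by convexity. Hence $\mathbb Ed_{r_t}^2\le2\mathbb E(d_{r_t})_+^2$. If $I$ attains $F_0$, then $(d_{r_t})_+\le|X_{I,t}|$. The Efron–Stein inequality now gives
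$$\operatorname{Var}F_0\le\sum_t\mathbb E(F_0-F_0^{(t)})^2\le60\,\mathbb E\max_i\sum_tX_{i,t}^2,$$
and (3) finishes the proof. ∎

The second lemma forces a random index into a set of small Gaussian width, in a way that a small sample cannot detect.

Let $a_1=0,a_2,\dots,a_M\in\mathbb R^d$. Write $\rho=\max_i\|a_i\|_2$ and $w(J)=\mathbb E\max_{i\in J}|\langle a_i,g\rangle|$, with $g$ standard Gaussian. Let $\varepsilon$ be uniform on $\{\pm1\}^d$, and let $Y$ be generated from $\varepsilon$ by a Markov kernel. For a law $\nu$ on $\{\pm1\}^d$, let $\nu_Y$ be the law of the output when the input has law $\nu$.

**Lemma C.2 (Hiding an index).** For each $\theta\in(0,1)$ there are $p\in(0,1/2)$ and $C_\theta<\infty$, depending only on $\theta$, with the following property. Suppose that every event $E$ determined by $\varepsilon$ satisfies
$$\mathbb E\big[\Pr(E\mid Y)^2\big]\le\Pr(E)^{2-2p}. \tag{6}$$
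Then for every index $I=I(\varepsilon)\in[M]$ and every event $B$ determined by $\varepsilon$, there are $J\subseteq[M]$ and a law $\nu$ such that $\nu(I\in J)=1$ and
$$w(J)\le\theta\,w([M])+C_\theta\,\rho,\qquad \mathrm{TV}\big(\nu_Y,\mathrm{Law}(Y)\big)+\nu(B)\le\theta+\Pr(B).$$

*Proof.* The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides successively finer partitions $\mathcal A_k$ of $[M]$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that
$$\max_i\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(i)\le C\,w([M]). \tag{7}$$
Here $A_k(i)$ is the cell containing $i$, and its diameter is the Euclidean diameter of the corresponding vectors. We may assume that $\mathcal A_h$ consists of singletons for some $h\ge1$.

*A random tree.* Put
$$q=1+\theta^{-2},\qquad \beta_k=\big\lceil q\,2^{2p2^k}\big\rceil,\qquad \Pi_k=\beta_1\cdots\beta_k,\qquad\Pi_0=1.$$
Label the root by $[M]$. For $1\le k\le h$, give each node of depth $k-1$ and label $A$ exactly $\beta_k$ children. Draw their labels independently from the law of $A_k(I)$ given $I\in A$.

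Let $J$ be the set of leaf labels. Let $\nu$ be the average over the leaves of the law of $\varepsilon$ given that $I$ equals the leaf's label. Then $\nu(I\in J)=1$. Each leaf label has the law of $I$, so the mean of $\nu(B)$ over the tree is $\Pr(B)$.

*The output law barely changes.* Write $\pi(A)=\Pr(I\in A)$. For cells with $\pi(A)>0$, put $f_A=\Pr(I\in A\mid Y)/\pi(A)$. The density $f$ of $\nu_Y$ with respect to $\mathrm{Law}(Y)$ is the average of $f_{\{i\}}$ over the leaves.

Two independent uniform leaves have their last common ancestor at depth $k$ with probability at most $1/\Pi_k$. Given that ancestor's label $A$, their two densities are independent, each with mean $f_A$. Depth zero contributes at most 1 to the second moment of $f$. By (6) and Hölder's inequality,
$$\mathbb E_{\rm tree}\mathbb E(f-1)^2\le\sum_{k=1}^h\frac1{\Pi_k}\sum_{A\in\mathcal A_k}\pi(A)^{1-2p}\le\sum_{k=1}^h\frac{|\mathcal A_k|^{2p}}{\Pi_k}\le\sum_{k\ge1}q^{-k}=\theta^2 .$$
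The mean total variation distance is thus at most $\theta$. Some realization of the tree therefore satisfies the second inequality of the lemma.

*Every realization has small width.* Choose a representative in each cell, with index 1 at the root. For $i\in J$, write $a_i$ as the sum of the increments between representatives of its successive cells. The increment at level $k$ has norm at most $\operatorname{diam}A_{k-1}(i)$, and takes at most $\Pi_k$ values as $i$ ranges over $J$.

Put $y_k=\sqrt{\log(2^k\Pi_k)}$. For $x\ge2$, outside an event of probability at most $\sum_{k\ge1}2\cdot2^{-kx^2/2}$, every increment $a$ at every level $k$ satisfies $|\langle a,g\rangle|\le xy_k\|a\|_2$. Integrating over $x$ gives
$$w(J)\le C\max_i\sum_{k=1}^hy_k\operatorname{diam}A_{k-1}(i).$$

Now $y_k\le2\sqrt p\,2^{k/2}+\sqrt{k\log(4q)}$. This is at most $3\sqrt p\,2^{k/2}$ beyond some level that depends only on $p$ and $q$. By (7), those levels contribute at most $C\sqrt p\,w([M])$. All diameters are at most $2\rho$, so the earlier levels contribute at most $\rho$ times a function of $p$ and $q$. Choose $p$ with $C\sqrt p\le\theta$. ∎

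### C.5 Proof of Theorem 4.3

Below, $o(1)$ denotes a quantity that tends to zero, uniformly in everything else, as $N/n\to0$ and $H\to\infty$. Maximality of $n$ and $S_n\le S_{n+1}$ give $200\delta\le\Lambda_n\le400\delta$. Hence
$$(\sigma^2+16\Lambda_n)/n=o(1)\,\delta^2. \tag{8}$$

**Step 1: Hidden signs in the pool.** Put $\kappa=1/\log2$. The integer part of $\kappa e_t$ is geometric with mean 1, and is independent of the fractional part. Keeping each of $r_t$ items with probability $1/2$ also gives a geometric variable with mean 1.

Take $r_t$ and $\varepsilon_{t,j}$ as in Lemma C.1, and independent $U_t\in(0,1)$ distributed as that fractional part. Then
$$\omega_t=U_t+\sum_{j\le r_t}\frac{1+\varepsilon_{t,j}}2$$
has the law of $\kappa e_t$. Giving $n$ independent score vectors $L_t$ weights proportional to $\omega_t$ therefore produces $P_n$.

Let $z=(L_t,U_t,r_t)_{t\le n}$. Given $z$, the signs $\varepsilon=(\varepsilon_{t,j})_{j\le r_t}$ are uniform. Define
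$$u_i=\frac1n\sum_t\Big(U_t+\frac{r_t}2\Big)X_{i,t},\qquad (a_i)_{t,j}=-\frac{X_{i,t}}{2n},\qquad\bar\omega=\frac1n\sum_t\omega_t .$$
The pool mean of the $i$-th coordinate of $X$ is $(u_i-\langle a_i,\varepsilon\rangle)/\bar\omega$.

Let $F=\max_i\langle a_i,\varepsilon\rangle$, and let $I$ be the first index attaining it. Since $a_1=0$ and $\varepsilon$ is symmetric, $\mathbb EF$ is at least half of $\mathbb E\max_i|\langle a_i,\varepsilon\rangle|$. Lemma C.1, (3) and (8) give
$$\mathbb EF\ge\Lambda_n/40\ge5\delta,\qquad \operatorname{Var}F=o(1)\,\delta^2,\qquad\mathbb E\rho^2=o(1)\,\delta^2,$$
$$\mathbb E\max_i|\langle a_i,\varepsilon\rangle|\le\Lambda_n,\qquad\mathbb E\,w([M])\le\Lambda_n,\qquad\mathbb E\|u\|\le3\Lambda_n .$$
The last bound uses $u=\mathbb E[n^{-1}\sum_t\omega_tX_t\mid z]$.

By the Markov and Chebyshev inequalities, there is a universal $A\ge1$ such that, once the $o(1)$ terms are small, the event
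$$\mathcal G=\Big\{F\ge3\delta,\ \ \|u\|\le A\delta,\ \ \max_i|\langle a_i,\varepsilon\rangle|\le A\delta,\ \ \Big|\frac\kappa{\bar\omega}-1\Big|\le\frac1{4A}\Big\}$$
has probability at least $0.999$.

**Step 2: Sampling reveals few signs.** Take $\theta=10^{-6}$ and the corresponding $p$ from Lemma C.2. Given $z$, make $\lfloor pn\rfloor$ independent uniform proposals from the slots $\{(t,j):0\le j\le r_t\}$. Accept slot $(t,0)$ with probability $U_t$. Accept a slot with $j\ge1$ exactly when $\varepsilon_{t,j}=1$. Given $(z,\varepsilon)$ and the number of acceptances, the accepted vectors $L_t$ are independent draws from $P_n$.

Let $Y$ record the proposed slots and their signs. There are at least $n$ slots, so a fixed set $V$ of slots is entirely proposed with probability at most $p^{|V|}$. The hypercontractive inequality (Bonami, 1970) states that
$$\sum_Vp^{|V|}\hat f(V)^2\le\big(\mathbb E|f|^{1+p}\big)^{2/(1+p)},$$
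where $\hat f(V)$ are the Fourier–Walsh coefficients of $f$. For $f=\mathbf 1_E$, conditionally on $z$, this yields
$$\mathbb E\big[\Pr(E\mid Y)^2\big]=\sum_V\hat f(V)^2\Pr(V\text{ is proposed})\le\Pr(E)^{2/(1+p)}\le\Pr(E)^{2-2p}.$$

So Lemma C.2 applies for each $z$, with $B=\mathcal G^c$. Let $J=J(z)$ be the first set, in a fixed ordering, for which its conclusion holds, and let $\nu_z$ be a corresponding law. Since $J$ depends only on $z$,
$$\mathbb E\max_{i\in J}|\langle a_i,\varepsilon\rangle|\le\sqrt{\pi/2}\,\big(400\theta+o(1)\big)\delta .$$
Thus $\mathcal G'=\{\max_{i\in J}|\langle a_i,\varepsilon\rangle|\le\delta\}$ has probability at least $0.999$.

**Step 3: The recalibration.** Put $\gamma_i=2\delta$ for $i\in J$, and $\gamma_i=(A+2)\delta$ otherwise. Define
$$b_1=0,\qquad b_i=-\Delta_i+v_i(\gamma_i-u_i)/\kappa\quad(i\ge2),\qquad s=(1+2\|b\|)^{-1}.$$
Let $Q$ be the law of $s(L+b+\|b\|\mathbf 1)$ with $L\sim P_n$. It is always supported on $[0,1]^M$, and the affine map depends only on $z$. For $i\ge2$,
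$$\mu_i(Q)-\mu_1(Q)=\frac{sv_i}\kappa\Big[\gamma_i-\langle a_i,\varepsilon\rangle+\big(u_i-\langle a_i,\varepsilon\rangle\big)\Big(\frac\kappa{\bar\omega}-1\Big)\Big].$$
On $\mathcal G$, the last product is at most $\delta/2$ in absolute value. Also $\|b\|\le2A+3$ there, since $\delta v_i\le1$. Two facts follow.

1. On $\mathcal G\cap\mathcal G'$, the bracket lies in $[\delta/2,(2A+3)\delta]$ for all $i\ge2$. So $Q$ is a $K$-recalibration with $K=3(4A+7)$.
2. On $\mathcal G\cap\{I\in J\}$, we have $I\ne1$, and the bracket for $I$ is at most $-\delta/2$. So candidate 1 is not a source of $Q$.

**Step 4: A small set would distinguish the two situations.** Fix an honest procedure and a number $k\ge1$. Put $N'=\lfloor pn/8\rfloor$. We define a randomized test based on $(z,Y)$, which passes when all of the following hold:

- At least $N+N'$ proposals are accepted. After the affine map, they are draws from $Q$.
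- On the first $N$ draws, the procedure returns a set with $|\hat{\mathcal M}|\le k$.
- For each $i\in\hat{\mathcal M}\setminus\{1\}$, Algorithm 1 at level $0.01$, run on the pair $\{1,i\}$ with the next $N'$ draws, returns $\{1\}$.

Let $\phi(z,\varepsilon)$ be the conditional probability of passing. If candidate 1 is not a source of $Q$, fix a source $i$. Passing requires that either the procedure or the run on $\{1,i\}$ omits $i$. So $\phi\le\alpha+0.01$ in that case.

By fact 2, the mean of $\phi$ under $\nu_z$ is at most $\alpha+0.01+\nu_z(\mathcal G^c)$. Lemma C.2 transfers this bound to uniform signs. Averaging over $z$,
$$\mathbb E\phi\le\alpha+0.01+\theta+\Pr(\mathcal G^c)\le0.112,\qquad\text{so}\qquad\Pr(\phi\ge0.4)\le0.28. \tag{9}$$

On the other hand, with probability at least $0.99$ over $(z,\varepsilon)$, the following all hold:

- The event $\mathcal G\cap\mathcal G'$ occurs.
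- $(\sigma^\circ)^2\le C(\sigma^2+\delta)$, by (5) and Markov's inequality.
- The acceptance rate $\sum_t\omega_t/\sum_t(1+r_t)$ is at least $0.4$, since it tends in probability to $\kappa/3>0.48$.

Fix such a pair $(z,\varepsilon)$. Enough proposals are accepted with probability $1-o(1)$. For each pair $\{1,i\}$ under $Q$, at resolution $\delta/K$ and level $0.01$, the noise level is at most $C(\sigma^\circ/\sqrt{N'}+1/N')=o(1)\,\delta$. By Theorem 3.2, each pair run fails to return $\{1\}$ with probability at most $e^{-c_1H}$, for a universal $c_1>0$.

These runs are independent of $\hat{\mathcal M}$. With $k=e^{c_1H/2}$, a union bound gives
$$\phi\ge\Pr{}_Q(|\hat{\mathcal M}|\le k)-o(1).$$
Combining this with (9), with probability at least $0.71$ the law $Q$ is a $K$-recalibration of $P_n$ and $\Pr_Q(|\hat{\mathcal M}|\le k)\le0.4+o(1)\le1/2$. ∎

### C.6 Proof of Theorem 4.2(b)

**Case 1: $N>(\sigma^2+\delta)\ell/(48\delta^2)$.** Then $\sigma\sqrt{\ell/N}+\ell/N\le55\delta$, so $\Lambda_N\ge(1/c-55)\delta$. For small $c$, the integer $n$ of Theorem 4.3 exists and is at least $N$. From $S_{n+1}\ge S_N$ we get $200\delta(n+1)>N\Lambda_N$. Thus $n/N\to\infty$ as $c\to0$, and $H\ge n/(48N)$. Theorem 4.3 applies. It gives the claim because a recalibration has $|\mathcal M^*|=1$.

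**Case 2: $N\le(\sigma^2+\delta)\ell/(48\delta^2)$.** Take $n=\infty$. Let $Q$ be the law of $(L+b)/2$, where $b_1=0$ and $b_i=\delta v_i-\Delta_i\in[0,1]$ for $i\ge2$. This is a $K$-recalibration of $P$, with gaps $\delta v_i/2$.

Suppose that an honest procedure has $\Pr_Q(\hat{\mathcal M}=\{1\})>1/2$. Under any law for which candidate 1 is not a source, the same event has probability at most $\alpha$. We derive a contradiction in each of two subcases.

If $\sigma^2<8\delta$, then $N\le\ell/(2\delta)$. Mix $Q$ with a point mass of weight $\delta/2$ at $(1,0,\dots,0)$. By the assumption on $\delta$, some $i\ge2$ has $v_i=1$. Under the mixture, $\mu_i-\mu_1=(1-\delta/2)\delta/2-\delta/2<0$. Hence
$$\alpha\ge\tfrac12(1-\delta/2)^N\ge\tfrac12e^{-\delta N}\ge\tfrac12\sqrt\alpha,$$
which contradicts $\alpha\le0.1$.

If $\sigma^2\ge8\delta$, then $N<\sigma^2\ell/(24\delta^2)$. Choose a coordinate $i$ of $X$ with variance $\sigma^2$, and call that coordinate $W$. Define $Q'$ by $dQ'/dQ=1-\lambda W$, where $\lambda=2\delta/\sigma^2\le1/4$. Under $Q'$, we have $\mu_i-\mu_1=v_i(\delta-2\delta)/2<0$.

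Since $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(Q\,\|\,Q')\le4\delta^2/\sigma^2$. Data processing for the event $\{\hat{\mathcal M}=\{1\}\}$ gives
$$\frac{4N\delta^2}{\sigma^2}\ge\frac12\log\frac1{4\alpha}\ge\frac\ell6,$$
which contradicts the bound on $N$. ∎
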